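# Long Run Choice with Memory Constraints: The Modes Between Maximin and Expected Payoff

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker assesses each action by a weighted average of its past payoffs, which are bounded and i.i.d. She plays the best assessed action, except for mistakes of probability ε. Vostroknutov (2007) obtained two modes of long run behavior, maximin and maximal expected payoff, and suggested that no others occur. This paper finds all the modes that arise as ε → 0 when the weights converge uniformly as experience accumulates. This class contains every finite memory, exponential smoothing, sample averages and their mixtures, and the weights may depend on ε. The modes correspond one to one to the probability measures on [0, ∞]. Each maximizes an explicit criterion, and each is generated by finite memories. Weights that do not depend on ε give the Hodges–Lehmann mixtures of the minimal and the expected payoff. Under a recency condition on the weights and a no-tie condition on the payoffs, we also find the exact power of ε in the expected frequency of an action.

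*JEL classification: D81, D83.*

*Keywords: Adaptive learning, constrained memory, bandit problem, large deviations.*

# 1 Introduction

An agent who knows little about her environment can still keep a score for each action and follow the highest score. Such an agent has no attitude toward risk built into her, but she acquires one through the way she remembers. This paper asks which attitudes can be acquired when the scores are weighted averages of past payoffs.

Sarin and Vahid (1999) showed that exponential smoothing without mistakes leads to the maximin action. Vostroknutov (2007, 2012) allowed for mistakes and general weights. He showed that a fixed finite memory leads to the maximin action as mistakes vanish, and he treated weights concentrated on recent payoffs in the same way (his Case I). Weights that all tend to zero lead to the maximal expected payoff (his Case II). He made no prediction for other weights, and suggested that weighted averaging generates only these two modes.

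We show that these are the two ends of an infinite-dimensional family. Let $L=\log(1/\varepsilon)$, and form a probability measure $\rho$ by placing each weight $w$ as a mass at the point $Lw$. For small $\varepsilon$, the decision maker chooses as if she maximized

$$
V(\rho)=\sup_{\theta>0}\left\{\int c(\theta s)\,\rho(ds)-\frac1\theta\right\},
$$

where $c(a)$ is the certainty equivalent of the action under constant absolute risk aversion $a$. There are three results.

First, the criterion applies to all weights that converge uniformly as experience accumulates, and the required smallness of $\varepsilon$ does not depend on the weights. Second, every probability measure on $[0,\infty]$ arises in the limit, and different measures produce different choices. Third, when the large weights fall on recent payoffs and a no-tie condition holds, action $j$ has expected frequency $\varepsilon^{\gamma_j+o(1)}$ for an explicit $\gamma_j$.

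The mechanism at work is the hot stove effect: an action that looks bad is avoided, so its assessment is slow to recover (Denrell and March, 2001; Denrell, 2007). Oyarzun and Sarin (2013) characterize learning rules that move toward safer actions. Fudenberg, Lanzani and Strack (2026) study agents who recall a random subset of their experiences.

In computer science the choice rule is called $\varepsilon$-greedy. Haupt and Narayanan (2022) show that with sample averages it favors a riskless action over symmetric lotteries with the same mean. Xu and Yun (2019) study a probabilistic rule with fading memory and find two regimes, depending on the relative rates of forgetting and of revising choices. To our knowledge, neither the classification nor the exponents have appeared in this literature.

Several special cases of the criterion are familiar. They include the mixture of minimum and mean associated with Hodges and Lehmann (1952), and the relative entropy criterion of Hansen and Sargent (2001), also known as entropic value-at-risk (Ahmadi-Javid, 2012). The integral inside $V$ is a monotone additive statistic in the sense of Mu, Pomatto, Strack and Tamuz (2024). Our tail estimates use the standard Gärtner–Ellis method (Dembo and Zeitouni, 1998; see Kiesel and Stadtmüller, 2000, for weighted sums). The contribution here is to derive the criterion and the frequencies from the choice dynamics.

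Section 2 presents the results for finite memory. Section 3 treats general weights and contains the main result, Proposition 3.3. Section 4 concerns the rate of convergence, and Section 5 concludes. The proofs are in the Appendix.

# 2 The Model with Finite Memory

There are $J\ge2$ actions. Action $i$ has a random payoff $U_i$ with values in $[0,1]$. Its mean is $\mu_i$, and the least point of its support is $\ell_i$. The support need not be finite. The $n$th play of $i$ yields a copy $U_{i,n}$ of $U_i$, and all these copies are independent. Since only one payoff is observed per period, this includes the model with i.i.d. states of the world. The initial assessments $U_{i,0}\in[0,1]$ are arbitrary constants.

A *finite memory* is a vector $w=(w_0,\dots,w_{m-1})$ of nonnegative weights with sum one. After $n$ plays of action $i$, its assessment is

$$
\alpha_i(n)=\sum_{k=0}^{m-1}w_k\,U_{i,\max\{n-k,0\}} .
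$$

Let $N_i(t)$ be the number of plays of $i$ in the first $t$ periods. In period $t+1$ the decision maker plays the action that maximizes $\alpha_i(N_i(t))$ with probability $1-\varepsilon$, breaking ties by a fixed rule. She plays each other action with probability

$$
\eta=\varepsilon/(J-1).
$$

We measure behavior at horizon $T$ by the expected frequency in the second half of the horizon,

$$
f_j(T)=\frac{E\,[N_j(T)-N_j(\lfloor T/2\rfloor)]}{\lceil T/2\rceil}.
$$

The overall frequency $E[N_j(T)]/T$ is a weighted average of $f_j(T),f_j(\lfloor T/2\rfloor),\dots$. Bounds on $f_j(T)$ for all large $T$ therefore carry over to its limit points.

## 2.1 The Selection Result

Write $L=\log(1/\varepsilon)$, and let $\delta_s$ be the unit mass at $s$. To a finite memory attach the measure

$$
\rho^w=\sum_k w_k\,\delta_{Lw_k}.
$$

Convergence of measures always means weak convergence on the compact interval $[0,\infty]$. Define

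$$
c_i(a)=-\frac1a\log E\,e^{-aU_i},\qquad c_i(0)=\mu_i,\qquad c_i(\infty)=\ell_i .
$$

This function is continuous and nonincreasing on $[0,\infty]$.

**Definition 2.1** *For a probability measure $\rho$ on $[0,\infty]$, let $G_i(\theta)=\int c_i(\theta s)\,\rho(ds)$ for $0<\theta<\infty$. The value of action $i$ is*

$$
V_i(\rho)=\sup_{\theta>0}\{G_i(\theta)-1/\theta\}.
$$

A sure payoff $v$ has value $v$ under every $\rho$.

**Proposition 2.2** *Fix the payoff distributions and $d>0$. There is $\varepsilon_0>0$ such that the following holds for every $\varepsilon\in(0,\varepsilon_0)$ and every finite memory $w$ of any length $m$. If $V_j(\rho^w)\le\max_iV_i(\rho^w)-d$, then*

$$
f_j(T)\le\varepsilon^{d/3}\qquad\text{for all } T\ge16(m+L^2)/\eta .
$$

**Proof.** See Appendix 6.1.

For a fixed memory, $\rho^w\to\delta_\infty$ and $V_i(\delta_\infty)=\ell_i$. This is the maximin result. Since $\varepsilon_0$ does not depend on $w$, the proposition also applies to long memories. With $m$ equal weights and $L/m\to\beta\in(0,\infty)$, the limit measure is $\delta_\beta$ and

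$$
V_i(\delta_\beta)=\sup_{a>0}\{c_i(a)-\beta/a\}=\inf\{E_Q[U_i]:\mathrm{KL}(Q\,\|\,P_i)\le\beta\}.\tag{1}
$$

Here $P_i$ is the law of $U_i$ and KL is relative entropy. The second equality is the dual formula for entropic value-at-risk (Ahmadi-Javid, 2012). Unequal weights produce many more criteria.

**Proposition 2.3**

*(a) For every probability measure $\rho$ on $[0,\infty]$ there are finite memories $w=w^\varepsilon$ such that $\rho^w\to\rho$ as $\varepsilon\to0$. They can be chosen with nonincreasing weights and length at most $L^2$.*

*(b) If $\rho\ne\rho'$, some payoff of the form $K^{-1}\mathrm{Binomial}(K,\pi)$, with $0<\pi<1$, has different values under $\rho$ and $\rho'$.*

**Proof.** See Appendix 6.1.

Offer the lottery in (b) against a sure payoff strictly between its two values. Decision makers with limit measures $\rho$ and $\rho'$ then choose opposite actions, with long run frequencies tending to one as $\varepsilon\to0$.

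# 3 General Model

Now let $\lambda=(\lambda_{nk})_{0\le k\le n}$ be a triangular array of nonnegative weights whose rows sum to one, and put $\lambda_{nk}=0$ for $k>n$. The assessments are

$$
\alpha_i(n)=\sum_{k=0}^n\lambda_{nk}\,U_{i,n-k},
$$

and the choice rule is unchanged. We call $k$ the *lag*. Two kinds of arrays are of particular interest.

**Case I arrays.** As in Vostroknutov (2007), these satisfy $\sup_n\sum_{k>K}\lambda_{nk}\to0$ as $K\to\infty$.

**Settled arrays.** These satisfy $\sup_k|\lambda_{nk}-w_k|\to0$ as $n\to\infty$, for some sequence $w$. The total $p=\sum_kw_k$ is at most one, and we set

$$
\rho^w=(1-p)\,\delta_0+\sum_kw_k\,\delta_{Lw_k}.
$$

Finite memories and exponential smoothing are settled with $p=1$. Vostroknutov's Case II consists of the settled arrays with $p=0$.

One definition covers both kinds. A *family* assigns an array to each $\varepsilon$ in a sequence tending to zero. The initial assessments may also depend on $\varepsilon$, but the payoff distributions do not.

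**Definition 3.1** *A family has profile $\rho$ if there are integers $n_\varepsilon$ and nonempty sets of lags $D=D_\varepsilon\subseteq\{0,\dots,n_\varepsilon-1\}$, of size $M$ with $\log M=o(L)$, such that as $\varepsilon\to0$:*

1. *the measures $\rho_n=\sum_k\lambda_{nk}\,\delta_{L\lambda_{nk}}$ converge to $\rho$, uniformly over $n\ge n_\varepsilon$;*
2. *$\tau=\sup_{n\ge n_\varepsilon}\sum_{k\notin D}\lambda_{nk}\min\{1,L\lambda_{nk}\}$ tends to zero.*

*The family is recent if one can take $D=\{0,\dots,M-1\}$.*

The second condition says that almost all the mass outside $D$ consists of weights much smaller than $1/L$.

**Proposition 3.2**

*(a) A family of settled arrays with $\rho^w\to\rho$ has profile $\rho$. It is recent if each $w$ is nonincreasing. Every family of settled arrays has a subsequence with a profile.*

*(b) A settled array that does not depend on $\varepsilon$ is recent, with profile $(1-p)\delta_0+p\,\delta_\infty$.*

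*(c) A Case I array that does not depend on $\varepsilon$ is recent, with profile $\delta_\infty$.*

**Proof.** See Appendix 6.1.

## 3.1 Long Run Behavior in the General Model

Given a profile $\rho$, write $V_i=V_i(\rho)$, $V^*=\max_iV_i$ and $\Delta_j=V^*-V_j$. Define

$$
I_i(x)=\sup_{\theta>0}\theta\,(G_i(\theta)-x),\qquad b_i=\rho(\{0\})\,\mu_i+(1-\rho(\{0\}))\,\ell_i .
$$

The function $I_i$ is the rate function for the lower tail of the assessment. It is finite above $b_i$ and infinite below $b_i$. Finally, let

$$
C_j(y)=\sum_{i\ne j}(I_i(y)-1)^+,\qquad \gamma_j=\inf_{y\in\mathbb R}\left\{C_j(y)+(1-I_j(y))^+\right\}.
$$

**Proposition 3.3 (Main result)** *Suppose that a family has profile $\rho$. The following hold as $\varepsilon\to0$, uniformly over $T\ge T_\varepsilon=16(n_\varepsilon+L^2)/\eta$.*

*(a) If $\Delta_j>0$, then $f_j(T)\le\varepsilon^{\Delta_j/2-o(1)}$. Hence the total frequency of the actions that maximize $V_i(\rho)$ tends to one.*

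*(b) If the family is recent, then $\varepsilon^{\gamma_j+o(1)}\le f_j(T)\le\varepsilon^{\Delta_j-o(1)}$ for every $j$. If in addition $b_j\ne\max_{i\ne j}b_i$ or $I_j(b_j)\ge1$, then*

$$
f_j(T)=\varepsilon^{\gamma_j+o(1)} .
$$

**Proof.** See Appendix 6.1.

The intuition is as follows. Mistakes revive an abandoned action after roughly $1/\varepsilon$ periods. Between revivals the decision maker behaves as in Sarin and Vahid (1999): she ends up with the action whose assessment falls least. The assessment of $i$ is below $x$ with probability about $\varepsilon^{I_i(x)}$. The lowest level it reaches in $1/\varepsilon$ plays is therefore the least $x$ with $I_i(x)\le1$, which is $V_i$.

The exponent has a similar reading. All rivals of $j$ can fall to level $y$ between revivals with probability about $\varepsilon^{C_j(y)}$. Action $j$ then stays above $y$ for a fraction $\varepsilon^{(1-I_j(y))^+}$ of that time. Thus $\gamma_j$ plays the role that resistances play in Young (1998), although the state space here is not a fixed finite set.

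The no-tie condition in (b) cannot simply be dropped. Two identical actions under a fixed finite memory have $\gamma_1=\gamma_2=1$, while $f_1+f_2=1$.

**Proposition 3.4**

*(a) Fix the payoff distributions and $d>0$. There is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$ and every settled array,*

$$
V_j(\rho^w)\le\max_iV_i(\rho^w)-d\quad\text{implies}\quad\limsup_{T\to\infty}f_j(T)\le\varepsilon^{d/3}.
$$

*(b) Fix a settled array. Every action $j$ that does not maximize*

$$
p\,\ell_i+(1-p)\,\mu_i
$$

*has $f_j(T)=\varepsilon^{1+o(1)}$, uniformly over $T\ge T_\varepsilon$. The same holds for a fixed Case I array, with $p=1$.*

**Proof.** See Appendix 6.1.

Propositions 2.3, 3.2 and 3.3 together give the classification. The limiting criteria of settled arrays are exactly the $V(\rho)$, and no two of them induce the same choices.

A third mode appears even with fixed weights. Let the assessment be half the last payoff plus half the sample average, so that $p=1/2$. Consider three actions.

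| Action | Payoff | $\ell_i$ | $\mu_i$ | $V_i$ |
|---|---|---|---|---|
| 1 | 0.3 for sure | 0.3 | 0.3 | 0.30 |
| 2 | 0.2 or 0.8, equally likely | 0.2 | 0.5 | 0.35 |
| 3 | 1 with probability 0.6, otherwise 0 | 0 | 0.6 | 0.30 |

Action 1 is maximin and action 3 has the maximal expected payoff, but the decision maker chooses action 2. This array lies outside Cases I and II. It is consistent with Vostroknutov's propositions on those cases, but it shows that the two modes are not exhaustive.

The main result also covers the rule of Sarin and Vahid, $w_k=\kappa(1-\kappa)^k$, with a small step $\kappa$. Suppose $\kappa L\to\beta\in(0,\infty)$, and let $0<s<\beta$. Then $\rho^w([0,s])=(1-\kappa)^{k_0}$, where $k_0$ is the first lag with $Lw_k\le s$, and this tends to $s/\beta$. So the profile is uniform on $[0,\beta]$, and

$$
V_i=\sup_{a>0}\frac1a\left(\int_0^ac_i(z)\,dz-\beta\right).
$$

By Proposition 2.3(b), this criterion differs from that of every equally weighted window.

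# 4 Rate of Convergence

This section concerns finite memories whose length satisfies $\log m=o(L)$ and for which $\rho^w\to\rho$. Such a family is recent, with $n_\varepsilon=M=m$.

## 4.1 Model with Mistakes

The time needed to reach the long run mode is essentially the time between mistakes.

**Proposition 4.1** *For such a family, the conclusions of Proposition 3.3 hold from a horizon $T_\varepsilon=\varepsilon^{-1-o(1)}$ on, for any initial assessments. If $\rho\ne\delta_\infty$, there are two actions and initial assessments for which the action with the larger value has frequency tending to zero whenever $T=o(1/\varepsilon)$.*

**Proof.** The first claim is the formula for $T_\varepsilon$. For the second, Proposition 2.3(b) gives a binomial lottery whose value under $\rho$ differs from its value under $\delta_\infty$, which is zero. Offer it against a sure payoff $v$ strictly between these values. Let the initial assessments be $0$ for the lottery and $v$ for the sure payoff. The lottery is not played before the first mistake, so its frequency is at most $\varepsilon T$. ■

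## 4.2 Model without Mistakes

Without mistakes, the horizon takes over the role of $1/\varepsilon$.

**Proposition 4.2** *Suppose there are no mistakes and all initial assessments equal 1. Let $T\to\infty$ and put $L=\log T$. Let the finite memory depend on $T$, with $\log m=o(L)$ and $\rho^w\to\rho$. Then for every $j$ with $\Delta_j>0$,*

$$
\frac{\log(1+N_j(T))}{\log T}\to I_j(V^*)\quad\text{in probability,}
$$

*and $I_j(V^*)\le1-\Delta_j$.*

**Proof.** See Appendix 6.1.

For example, with $m$ equal weights and a horizon of about $e^{\beta m}$, almost all periods go to the maximizers of (1) as $m\to\infty$. If the maximin action is not among them, the decision maker has not reached it after this exponentially long time.

# 5 Conclusion

When mistakes are rare and the weights settle, long run choice depends on how the weights compare with $1/\log(1/\varepsilon)$. Much larger weights make the decision maker attend to the worst payoff, and much smaller weights make her attend to the mean. Weights of comparable size give intermediate attitudes toward risk. The limiting distribution of weight across these scales is identified by choices between sure payoffs and binomial lotteries.

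The analysis leaves out arrays without a profile, such as those with a permanent weight on a first impression. It also does not determine the shares of actions whose values are tied.

# 6 Appendix

A quantity is *negligible* if it is $O(\varepsilon^K)$ for every $K$. The notation $x\le\varepsilon^{a-o(1)}$ means that for every real $a'<a$ we have $x\le\varepsilon^{a'}$ for all small $\varepsilon$. For $a=\infty$ it means that $x$ is negligible. Lower bounds are read in the same way. All estimates are uniform over $n\ge n_\varepsilon$ and $T\ge T_\varepsilon$.

The proofs use Lemmas 6.1 and 6.2, which are proved independently in Appendix 6.2. The second lemma concerns the approximate assessments

$$
Y_i(n)=\sum_{k\in D}\lambda_{nk}U_{i,n-k}+\mu_i\sum_{k\notin D}\lambda_{nk},\qquad n\ge n_\varepsilon .
$$

## 6.1 Proofs

**Proof of Proposition 2.3.** (a) First let $\rho=\sum_rp_r\delta_{s_r}$ have finite support in $(0,\infty)$. For each $r$ take $\lceil p_rL/s_r\rceil$ weights equal to $s_r/Z$, where

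$$
Z=\sum_rs_r\lceil p_rL/s_r\rceil=L+O(1).
$$

Arrange them in nonincreasing order. The length is $O(L)$, and $\rho^w\to\rho$. Such measures are dense among the probability measures on $[0,\infty]$. For general $\rho$, move along an approximating sequence slowly enough as $\varepsilon\to0$. This keeps the length below $L^2$ and gives $\rho^w\to\rho$.

(b) Definition 2.1 makes sense for any bounded payoff. Multiplying the payoff by $K$ replaces $G(\theta)$ by $KG(K\theta)$, and so multiplies the value by $K$. It is therefore enough to recover $\rho$ from the values of the payoffs $\mathrm{Binomial}(K,\nu/K)$ with $0<\nu<K$.

Let $\chi(a)=(1-e^{-a})/a$, with $\chi(0)=1$ and $\chi(\infty)=0$. The certainty equivalent of this binomial is

$$
-\frac Ka\log\Big(1-\frac\nu K(1-e^{-a})\Big),
$$

which lies between $\nu\chi(a)$ and $\nu\chi(a)/(1-\nu/K)$. As $K\to\infty$, its value therefore tends to

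$$
\Psi(\nu)=\sup_{z>0}\{\nu\Phi(z)-z\},\qquad\text{where }\Phi(z)=\int\chi(s/z)\,\rho(ds).
$$

The function $\Phi$ is bounded and nondecreasing. It is also concave, because for $0<s<\infty$ the integrand has second derivative $-se^{-s/z}/z^3$ in $z$, and for $s\in\{0,\infty\}$ it is constant. We claim that

$$
\Phi(z)=\inf_{\nu>0}\frac{\Psi(\nu)+z}{\nu}.
$$

The inequality $\le$ follows from the definition of $\Psi$. If $\Phi$ has a positive supergradient at $z$, equality holds when $\nu$ is its reciprocal. Otherwise $\Phi(z)=\sup\Phi$, and equality follows by letting $\nu\to\infty$.

So the values determine $\Phi$. The derivative of $\theta\Phi(1/\theta)$ is $\int_{[0,\infty)}e^{-\theta s}\rho(ds)$. By uniqueness of Laplace transforms, this determines $\rho$ on $[0,\infty)$. The remaining mass is at $\infty$. ■

**Proof of Proposition 3.2.** Fix $\varepsilon$ and a settled array. Let $\varphi$ be continuous on $[0,\infty]$ with $\varphi(0)=0$. For every set of lags $A$,

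$$
\sum_{k\in A}\lambda_{nk}\varphi(L\lambda_{nk})\to\sum_{k\in A}w_k\varphi(Lw_k)\qquad\text{as }n\to\infty .
$$

Indeed, each term converges, and the lags above $K$ contribute at most $\sup_{k>K}|\varphi(L\lambda_{nk})|$, which is small when $K$ and $n$ are large.

It follows that $\rho_n\to\rho^w$, and that the sum in condition 2 of Definition 3.1 tends to

$$
\tau^w=\sum_{k\notin D}w_k\min\{1,Lw_k\}.
$$

Fix a metric for weak convergence. Given a finite set $D$, choose $n_\varepsilon>\max D$ so that both approximation errors are below $1/L$ for $n\ge n_\varepsilon$. It remains to choose $D$ with $\tau^w\to0$.

(a) Take $D=\{0\}\cup\{k:w_k>L^{-2}\}$. Then $M\le L^2+1$ and $\tau^w\le1/L$. If $w$ is nonincreasing, then $w_k\le1/(k+1)$, and $D=\{0,\dots,\lceil L^2\rceil-1\}$ works as well. The last claim follows because the probability measures on $[0,\infty]$ form a compact set.

(b) Take $D=\{0,\dots,\lceil L^2\rceil-1\}$. Then $\tau^w\le\sum_{k\ge M}w_k\to0$, and $\rho^w\to(1-p)\delta_0+p\delta_\infty$.

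(c) Take the same $D$ and $n_\varepsilon=M$. The Case I condition gives $\tau\to0$. For finite $s$ and any $K$,

$$
\rho_n([0,s])\le\frac{(K+1)s}{L}+\sup_{n'}\sum_{k>K}\lambda_{n'k}.
$$

Hence $\rho_n\to\delta_\infty$ uniformly in $n$. ■

**Proof of Proposition 3.3.** Construct the process as follows. Independently across periods and of the payoffs, a period is *forced to $i$* with probability $\eta$ for each $i$, and is *free* with probability $1-J\eta$. In a period forced to $i$, action $i$ is played. In a free period, the best assessed action is played. This gives the required choice probabilities.

A play of $i$ *uses index $n$* if $i$ has been played exactly $n$ times before. We need three facts.

- **(F1)** Given the history up to period $t$, the payoffs not yet observed are independent, have their original laws, and are independent of the later forcing.
- **(F2)** Let $W_{i,n}$ be the number of $t\ge0$ with $N_i(t)=n$. Given all the payoff sequences, $W_{i,n}$ has mean at most $1/\eta$. This is because it is bounded by the wait for the next period forced to $i$.
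- **(F3)** By Chernoff's bounds, a binomial variable with mean $\nu$ lies outside $[\nu/2,2\nu]$ with probability at most $2e^{-\nu/8}$. Since $\eta T/4\ge4(n_\varepsilon+L^2)$, except with negligible probability $N_i(t)\ge n_\varepsilon$ for all $i$ and all $t\ge T/4$.

*Step 1: part (a).* Write $\Delta=\Delta_j$, and let $*$ denote an action with value $V^*$. Put $x=(V^*+V_j)/2$ and fix $0<h<\Delta/6$. By Lemma 6.1,

$$
I_*(x+h)\ge1+\Delta/2-h,\qquad I_j(x-2h)\le1-\Delta/2+2h .
$$

By Lemma 6.2(a) and (b), for small $\varepsilon$ and all $n\ge n_\varepsilon$,

$$
P(\alpha_*(n)\le x)\le\varepsilon^{1+\Delta/2-2h}.\tag{2}
$$

Split the indices $n\ge n_\varepsilon$ of action $j$ into consecutive blocks of length $R=\lceil\varepsilon^{-1+\Delta/2-3h}\rceil$. Call a block *high* if $\alpha_j(n)>x$ throughout it. By Lemma 6.2(a) and (d), a given block is high with negligible probability. Let $A_1$ be the number of high blocks that start below $T$, and let $A_2$ be the number of periods up to $T$ that are forced to $j$.

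Work on the event in (F3). The plays of $j$ in periods $\lfloor T/2\rfloor+1,\dots,T$ use consecutive indices. All but at most $2R$ of these plays fill complete blocks. A complete block that is not high contains a play made when the assessment of $j$ is at most $x$. Either this play is forced, or the current assessment of $*$ is also at most $x$.

While the count of $*$ equals $n$, the plays of $j$ use at most $W_{*,n}$ consecutive indices, so they meet at most $W_{*,n}/R+2$ blocks. Therefore

$$
N_j(T)-N_j(\lfloor T/2\rfloor)\le R\,(2+A_1+A_2)+\sum_{n=n_\varepsilon}^{T}\mathbf 1\{\alpha_*(n)\le x\}\,(W_{*,n}+2R).
$$

Take expectations, using (2), (F2) and $E[A_2]=\eta T$. Up to a negligible term,

$$
f_j(T)\le\frac{4R}T+2R\eta+2\varepsilon^{1+\Delta/2-2h}\Big(\frac1\eta+2R\Big)=O(\varepsilon^{\Delta/2-3h}).
$$

Letting $h\downarrow0$ proves (a).

*Step 2: windows.* From now on the family is recent. Fix $h>0$ and put

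$$
B=\lceil(2M+L^2)/\eta\rceil .
$$

Then $B=\varepsilon^{-1-o(1)}$. Also $B\le T/8$, because $M\le n_\varepsilon$.

For $T/4\le t\le T$, *window $t$* consists of the periods $t+1,\dots,t+2B$. Write $n_i=N_i(t)$. The window is *accurate* if for every $i$ we have $n_i\ge n_\varepsilon$ and

$$
|\alpha_i(n)-Y_i(n)|\le h\qquad\text{for }n_i\le n\le n_i+2B .
$$

An index $n\in[n_\varepsilon,T+2B]$ at which this inequality fails spoils at most $\sum_{n'=\max\{0,n-2B\}}^{n}W_{i,n'}$ windows. The failure depends only on the payoff sequences, and it has negligible probability by Lemma 6.2(a). So (F2) and (F3) show that

$$
\frac1T\sum_{T/4\le t\le T}P(\text{window }t\text{ is not accurate})\quad\text{is negligible.}\tag{3}
$$

Since $D=\{0,\dots,M-1\}$, the variables $Y_i(n_i+s)$ with $s\ge M$ depend only on payoffs not observed by period $t$. Condition on any history up to $t$ in which all $n_i\ge n_\varepsilon$. By (F1), these variables are then independent across actions, and Lemma 6.2(b)–(d) applies to them.

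*Step 3: the upper bound.* Define

$$
\phi(y)=(1-I_j(y))^+,\qquad\gamma(z)=\inf_y\{C_j(y)+\phi(y-z)\}\quad\text{for }z\ge0 .
$$

Then $\gamma(z)\le\gamma(0)=\gamma_j\le1$. Fix a window, condition on a history as in Step 2, and let

$$
H=\max_{i\ne j}\ \min_{M\le s\le2B}Y_i(n_i+s).
$$

Let $\mathcal G$ be the finite grid of multiples of $h$ in $[0,1+h]$. For $y\in\mathcal G$, independence and a union bound give

$$
P(H\le y)\le\prod_{i\ne j}\min\{1,\,2B\varepsilon^{I_i(y)-o(1)}\}\le\varepsilon^{C_j(y)-o(1)}.\tag{4}
$$

Put $r(y)=\min\{1,I_j(y-4h)\}$ and $R(y)=\lceil\varepsilon^{-r(y)-h}\rceil$. Except with negligible probability, the following all hold.

1. In the first half of the window, at least $M$ periods are forced to each action.
2. In the second half, at most $2\eta B$ periods are forced to $j$.
3. For each $y\in\mathcal G$, any $R(y)$ consecutive indices in $[n_j+M,n_j+2B]$ include one with $Y_j(n)\le y-3h$.

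The first two statements follow from the binomial bound in (F3). The third follows from Lemma 6.2(d) and a union bound when $r(y)<1$. When $r(y)=1$ it is vacuous, because $R(y)>2B$.

Suppose that these statements hold and the window is accurate. Choose $y\in\mathcal G$ with $y-h<H\le y$. Throughout the second half, the count of each action $i$ lies in $[n_i+M,n_i+2B]$. So some rival of $j$ has assessment at least $H-h>y-2h$ throughout that half.

An index with $Y_j(n)\le y-3h$ has $\alpha_j(n)\le y-2h$, so in the second half only a forced play can use it. The number $Z$ of plays of $j$ in the second half is thus at most $(2\eta B+1)R(y)$.

Now $2\eta B+1=\varepsilon^{-o(1)}$ and $C_j(y)-r(y)\ge\gamma(4h)-1$. Summing over the grid with (4) gives

$$
E[Z\,\mathbf 1\{\text{the window is accurate}\}]\le\varepsilon^{\gamma(4h)-1-h-o(1)} .
$$

The periods $\lfloor T/2\rfloor+1,\dots,T$ are covered by the second halves of at most $T/B$ windows. The first of them has $t=\lfloor T/2\rfloor-B\ge T/4$. Since $Z\le B$, (3) shows that inaccurate windows contribute a negligible amount to $f_j(T)$. Hence

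$$
f_j(T)\le\varepsilon^{\gamma(4h)-h-o(1)}.\tag{5}
$$

If $\Delta_j>0$, Lemma 6.1 gives $C_j(y)\ge(V^*-y)^+$ and $\phi(y-z)\ge\min\{y-z,1\}-V_j$. Thus $\gamma(z)\ge\Delta_j-z$, and (5) yields $f_j(T)\le\varepsilon^{\Delta_j-o(1)}$. For $\Delta_j=0$ this bound is trivial.

*Step 4: the lower bound.* Fix $y$ with $C_j(y)<\infty$, and put $r=\min\{1,I_j(y+4h)\}$. We show that

$$
f_j(T)\ge\varepsilon^{C_j(y)+1-r+h+o(1)}.\tag{6}
$$

If $r\le h$, this follows from $f_j(T)\ge\eta$. Otherwise put $R=\lceil\varepsilon^{-r+h}\rceil$ and $S=\lfloor1/\eta\rfloor$. For small $\varepsilon$ we have $R\le S$, $M\le S/2$ and $JS\le B$.

Fix a window and condition on a history as in Step 2. Consider four events.

- $E_1$: $Y_j(n_j+s)>y+4h$ for $M\le s<M+R$.
- $E_2$: at least $M$ periods of the first half are forced to $j$.
- $E_3$: the periods $t+B+1,\dots,t+B+JS$ are all free.
- $E_4$: for every $i\ne j$ there is $s\in[M,S]$ with $Y_i(N_i(t+B)+s)\le y+h$.

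By Lemma 6.2(b), $E_1$ fails with probability at most $R\varepsilon^{r-o(1)}$, which tends to zero. With the binomial bound in (F3), this gives $P(E_1\cap E_2)\to1$.

Condition further on the history up to $t+B$ and on the whole payoff sequence of $j$. These determine $E_1$ and $E_2$. By (F1), the event $E_3$ and the $J-1$ requirements in $E_4$ are conditionally independent. The probability of $E_3$ is $(1-J\eta)^{JS}\to e^{-J^2}$. By Lemma 6.2(b) and (c), the requirement for $i$ has probability at least

$$
1-\exp\!\Big(-\varepsilon^{I_i(y)+o(1)}\frac{S}{2M^2}\Big)\ge\varepsilon^{(I_i(y)-1)^++o(1)} .
$$

So the four events occur together with probability at least $\varepsilon^{C_j(y)+o(1)}$.

Suppose they occur and the window is accurate. We claim that $N_j(t+B+JS)\ge n_j+M+R$. If not, the count of $j$ stays in $[n_j+M,n_j+M+R)$ during the $JS$ free periods, and its assessment stays above $y+3h$. A rival that reaches the index given by $E_4$ has assessment at most $y+2h$, so it is not played again in these periods. Thus each rival is played at most $S$ times, and $j$ fewer than $R\le S$ times. This accounts for fewer than $JS$ periods, a contradiction.

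Hence $j$ is played at least $R$ times in the window. The periods $\lfloor T/2\rfloor+1,\dots,T$ contain at least $T/(8B)$ disjoint windows. By (F3) and (3), up to a negligible term,

$$
f_j(T)\ge\frac R{8B}\,\varepsilon^{C_j(y)+o(1)},
$$

which proves (6). Now let $h\downarrow0$, use the right continuity of $I_j$, and take the infimum over $y$. This gives $f_j(T)\ge\varepsilon^{\gamma_j+o(1)}$.

*Step 5: the bounds meet.* By (5), it remains to show that $\lim_{z\downarrow0}\gamma(z)\ge\gamma_j$ under the no-tie condition. Let $b=\max_{i\ne j}b_i$. The function $C_j$ is infinite below $b$ and zero from 1 on, and $\phi$ is nondecreasing. So the infimum defining $\gamma(z)$ may be taken over $[b,1]$.

Choose $z_k\downarrow0$ and $y_k\in[b,1]$ with

$$
C_j(y_k)+\phi(y_k-z_k)\le\gamma(z_k)+1/k,
$$

and pass to a subsequence with $y_k\to y$. If $\phi$ is continuous at $y$, lower semicontinuity of $C_j$ gives $\lim\gamma(z_k)\ge C_j(y)+\phi(y)\ge\gamma_j$.

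Otherwise Lemma 6.1 implies that $y=b_j$ and $I_j(b_j)<1$. The no-tie condition then gives $b_j>b$, so $C_j$ is continuous at $b_j$. Since $\phi$ vanishes below $b_j$,

$$
\gamma_j\le\lim_{y'\uparrow b_j}C_j(y')=C_j(b_j)\le\lim\gamma(z_k).\qquad■
$$

**Proof of Propositions 2.2 and 3.4.** We first check that $V_i(\rho)$ is continuous in $\rho$. The value is nonnegative, so the supremum in Definition 2.1 may be restricted to $\theta\ge1$. Since $G_i$ is nonincreasing, restricting it further to $[1,\Theta]$ changes it by at most $1/\Theta$. On that compact range, $G_i(\theta)$ is jointly continuous in $(\theta,\rho)$. So $V_i$ is a uniform limit of continuous functions.

Suppose Proposition 2.2 or 3.4(a) fails. Then there is a sequence of counterexamples with $\varepsilon\to0$. Along a subsequence, the action $j$ is the same and $\rho^w\to\rho$. By continuity, $\Delta_j\ge d$ under $\rho$.

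By Proposition 3.2(a), this family has profile $\rho$. For finite memories we may take $n_\varepsilon=m$, because all rows from $m$ on equal $w$ and the set $D=\{0\}\cup\{k:w_k>L^{-2}\}$ lies in $\{0,\dots,m-1\}$. Proposition 3.3(a) now gives $f_j(T)\le\varepsilon^{d/2-o(1)}$ for all $T\ge T_\varepsilon$, a contradiction.

For Proposition 3.4(b), apply Proposition 3.2(b) and (c). The function $G_i$ is constant, so

$$
V_i=b_i=p\ell_i+(1-p)\mu_i .
$$

The function $I_i$ is infinite below this number and zero from it on. If $j$ is not a maximizer, then $b_j<\max_{i\ne j}b_i$ and $\gamma_j=1$. Proposition 3.3(b) gives the claim. ■

**Proof of Proposition 4.2.** Lemma 6.2 concerns only weights and payoffs, so it applies with $1/T$ in place of $\varepsilon$. Here $Y_i(n)=\alpha_i(n)$ for $n\ge m$. For $n<m$, the missing payoffs are replaced by 1, so $\alpha_i(n)$ stochastically dominates $\alpha_i(m)$. Hence

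$$
P(\alpha_i(n)\le x)\le T^{-I_i(x)+o(1)}\qquad\text{for all }n\ge0.\tag{7}
$$

By Lemma 6.1, $I_j(V^*)\le1-\Delta_j$. Also $I_j$ is continuous at $V^*$, because $V^*>V_j\ge b_j$. Fix a small $h>0$. The statements about assessments below hold with probability tending to one.

An action $*$ with value $V^*$ has $I_*(V^*-h)\ge1+h$. By (7), its assessment stays above $V^*-h$ through $T$ plays. By Lemma 6.2(d), the assessment of $j$ falls to $V^*-h$ or lower within $m+\lceil T^{I_j(V^*-2h)+h}\rceil$ plays. After that, $j$ is not played again within the horizon. Letting $h\downarrow0$ gives the upper bound.

The lower bound is trivial if $I_j(V^*)=0$. Otherwise $V^*<1$, and we take $h$ so small that $V^*+2h<1$ and $I_j(V^*+2h)>h$. Every rival $i$ has $I_i(V^*+h)\le1-h$. By Lemma 6.2(d), its assessment falls to $V^*+2h$ or lower within $m+\lceil T^{1-h/2}\rceil$ plays.

By (7), $\alpha_j(n)>V^*+2h$ for all $n\le R=T^{I_j(V^*+2h)-h}$. While the count of $j$ is at most $R$, its rivals can therefore take only $o(T)$ periods. Since $R=o(T)$, it follows that $N_j(T)>R$. Let $h\downarrow0$. ■

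## 6.2 Lower tails of weighted averages

Fix an action and drop its index.

**Lemma 6.1** *We have $0\le b\le V\le1$. The function $I$ is nonnegative, nonincreasing, lower semicontinuous and right continuous. It is infinite below $b$, finite and continuous above $b$, and zero on $[1,\infty)$. Moreover,*

$$
I(x)\ge1+(V-x)\ \text{ for }x<V,\qquad I(x)\le1-(x-V)\ \text{ for }V\le x\le1 .
$$

**Proof.** The function $G$ takes values in $[0,1]$ and decreases to $b$ as $\theta\to\infty$. This gives the bounds on $V$, and shows where $I$ is finite, infinite or zero. Letting $\theta\downarrow0$ gives $I\ge0$.

As a supremum of decreasing affine functions, $I$ is convex, nonincreasing and lower semicontinuous. Convexity gives continuity above $b$. The other two properties give right continuity.

Let $0\le x<x'<V$. Some $\theta$ has $\theta(G(\theta)-x')>1$, which forces $\theta>1$. Hence $I(x)>1+x'-x$, and we let $x'\uparrow V$. For $x<0$ we have $I(x)=\infty$. The last inequality follows from convexity, since $I(V)\le1$, $I(1)=0$ and $1-V\le1$. ■

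**Lemma 6.2** *Suppose that a family has profile $\rho$. Fix $x\in\mathbb R$ and $h,h'>0$. Uniformly over indices $n\ge n_\varepsilon$, the following hold.*

*(a) $P(|\alpha(n)-Y(n)|>h)$ is negligible.*

*(b) $P(Y(n)\le x)\le\varepsilon^{I(x)-o(1)}$. If $I(x)<\infty$, then $P(Y(n)\le x+h)\ge\varepsilon^{I(x)+o(1)}$.*

*(c) Let $q=\inf_{n\ge n_\varepsilon}P(Y(n)\le x)$. The probability that $Y(n)>x$ at each of $R$ given consecutive indices is at most $\exp(-qR/M^2)$.*

*(d) Let $I(x)<\infty$ and $R\ge\varepsilon^{-I(x)-h'}$. The probability that $Y(n)>x+h$ at each of $R$ given consecutive indices is negligible.*

**Proof.** (a) The difference $\alpha(n)-Y(n)$ equals $\sum_{k\notin D}\lambda_{nk}(U_{n-k}-\mu)$. Put $\sigma=\sqrt\tau+1/L$, which tends to zero. The lags outside $D$ with $L\lambda_{nk}>\sigma$ have total weight at most $\tau/\sigma\le\sigma$. If the initial assessment is not among them, its weight is at most $\sigma/L$. For small $\varepsilon$, these terms together contribute less than $h/2$ in absolute value.

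The remaining terms are independent and centered, and their squared weights sum to at most $\sigma/L$. By Hoeffding's (1963) inequality, their sum exceeds $h/2$ in absolute value with probability at most $2\varepsilon^{h^2/(2\sigma)}$.

(b) It suffices to consider an arbitrary sequence $n=n(\varepsilon)\ge n_\varepsilon$. Write $Y=Y(n)$ and, for $\theta>0$,

$$
\psi_\varepsilon(\theta)=-\frac1L\log E\,e^{-\theta LY}=\theta\Big[\sum_{k\in D}\lambda_{nk}\,c(\theta L\lambda_{nk})+\mu\sum_{k\notin D}\lambda_{nk}\Big].
$$

Hoeffding's lemma gives $0\le\mu-c(a)\le\min\{1,a/8\}$. So the bracket differs from $\int c(\theta s)\rho_n(ds)$ by at most $\max\{1,\theta\}\tau$. Therefore

$$
\psi_\varepsilon(\theta)\to\psi(\theta)=\theta G(\theta).
$$

Markov's inequality gives $P(Y\le x)\le\varepsilon^{\psi_\varepsilon(\theta)-\theta x}$ for every $\theta>0$. This proves the upper bound.

For the lower bound, define

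$$
u(a)=\frac{E[Ue^{-aU}]}{E[e^{-aU}]},\qquad u(\infty)=\ell .
$$

This function is continuous on $[0,\infty]$, with values in $[0,1]$. By dominated convergence, $\psi$ has the continuous derivative $g(\theta)=\int u(\theta s)\rho(ds)$, and $g(\theta)\to b$ as $\theta\to\infty$.

Fix $\theta>0$, and let $Q$ have density $e^{-\theta LY}\varepsilon^{-\psi_\varepsilon(\theta)}$ with respect to $P$. For $|\zeta|<\theta$,

$$
E_Q\,e^{-\zeta L(Y-g(\theta))}=\varepsilon^{\psi(\theta+\zeta)-\psi(\theta)-\zeta g(\theta)+o(1)} .
$$

The limiting exponent is $o(|\zeta|)$ as $\zeta\to0$. Markov's inequality, with small $\zeta$ of each sign, gives $Q(|Y-g(\theta)|\le\xi)\to1$ for every $\xi>0$. Changing back to $P$, for small $\varepsilon$,

$$
P(|Y-g(\theta)|\le\xi)\ge\tfrac12\,\varepsilon^{\psi_\varepsilon(\theta)-\theta g(\theta)+\theta\xi}.
$$

Put $x'=x+h/2$. Letting $\xi\downarrow0$ shows that

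$$
P(Y\le x+h)\ge\varepsilon^{\theta(G(\theta)-g(\theta))+o(1)}\qquad\text{whenever }g(\theta)\le x'.
$$

Since $I(x)<\infty$, we have $x'>b$. So either $g(\theta)=x'$ for some $\theta$, or $g(\theta)<x'$ for all $\theta$. In the first case the exponent is at most $I(x')\le I(x)$. In the second it is at most $\theta$, which can be taken arbitrarily small. The lower bound follows in both cases.

(c) The variables $Y(n)$ and $Y(n')$ use disjoint sets of payoffs unless $n-n'$ is a difference of two elements of $D$. There are at most $M^2$ such differences, including zero. Choosing indices one at a time, we find at least $R/M^2$ among the given ones whose sets of payoffs are pairwise disjoint. The corresponding variables are independent, and each exceeds $x$ with probability at most $1-q\le e^{-q}$.

(d) Apply (c) at the level $x+h$. By (b) and $\log M=o(L)$, we have $qR/M^2\ge\varepsilon^{-h'/2}$ for small $\varepsilon$. ■

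# References

- AHMADI-JAVID, A. (2012): "Entropic Value-at-Risk: A New Coherent Risk Measure," *Journal of Optimization Theory and Applications*, 155(3), 1105–1123.
- DEMBO, A., AND O. ZEITOUNI (1998): *Large Deviations Techniques and Applications*, 2nd ed. New York: Springer.
- DENRELL, J. (2007): "Adaptive Learning and Risk Taking," *Psychological Review*, 114(1), 177–187.
- DENRELL, J., AND J. G. MARCH (2001): "Adaptation as Information Restriction: The Hot Stove Effect," *Organization Science*, 12(5), 523–538.
- FUDENBERG, D., G. LANZANI, AND P. STRACK (2026): "Limited Memory, Learning, and Stochastic Choice," working paper.
- HANSEN, L. P., AND T. J. SARGENT (2001): "Robust Control and Model Uncertainty," *American Economic Review*, 91(2), 60–66.
- HAUPT, A., AND A. NARAYANAN (2022): "Risk Preferences of Learning Algorithms," arXiv:2205.04619.
- HODGES, J. L., AND E. L. LEHMANN (1952): "The Use of Previous Experience in Reaching Statistical Decisions," *Annals of Mathematical Statistics*, 23(3), 396–407.
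- HOEFFDING, W. (1963): "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58(301), 13–30.
- KIESEL, R., AND U. STADTMÜLLER (2000): "A Large Deviation Principle for Weighted Sums of Independent Identically Distributed Random Variables," *Journal of Mathematical Analysis and Applications*, 251(2), 929–939.
- MU, X., L. POMATTO, P. STRACK, AND O. TAMUZ (2024): "Monotone Additive Statistics," *Econometrica*, 92(4), 995–1031.
- OYARZUN, C., AND R. SARIN (2013): "Learning and Risk Aversion," *Journal of Economic Theory*, 148(1), 196–225.
- SARIN, R., AND F. VAHID (1999): "Payoff Assessments without Probabilities: A Simple Dynamic Model of Choice," *Games and Economic Behavior*, 28(2), 294–309.
- VOSTROKNUTOV, A. (2007): "Non-Probabilistic Decision Making with Memory Constraints," MPRA Paper No. 2653.
- VOSTROKNUTOV, A. (2012): "Non-Probabilistic Decision Making with Memory Constraints," *Economics Letters*, 117(1), 303–305.
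- XU, K., AND S.-Y. YUN (2019): "Reinforcement with Fading Memories," arXiv:1907.12227.
- YOUNG, H. P. (1998): *Individual Strategy and Social Structure: An Evolutionary Theory of Institutions*. Princeton, N.J.: Princeton University Press.
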